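# $\Theta(\log N)$ Latent Bits Are Necessary and Sufficient for Deterministic Sequential Pooling of Wasserstein-Stable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liang and Chen (2026) showed that a latent dimension logarithmic in $N$ suffices to approximate Wasserstein-stable functions of $N$ points in $[0,1]^D$, and asked whether their bound is necessary. In exact real arithmetic the factor $\log N$ can be removed. We show that it returns when a running summary must be stored in bits. Consider deterministic networks with worst-case error $\varepsilon$ below an absolute constant, and put $M=\lceil\varepsilon^{-D}\rceil$. Sequential pooling takes $\Theta_D\big(\log\binom{N+M}{M}\big)$ bits of state, counted over all layers and passes. For $N\ge M$, pooling along the best binary tree takes $\Theta_D\big(M\log\log(4N/M)\big)$ bits per message. One explicit target attains both lower bounds. The main ingredient is a new lower bound for deterministic counting: estimating a histogram on $k\le N$ symbols to a small constant total variation error takes $\Omega(k\log(N/k))$ bits. This order was previously known for one pass and error $O(1/k)$ in every frequency.

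## 1. Introduction

A set network compresses $N$ unordered points into a latent vector and then decodes it. In DeepSets (Zaheer et al., 2017) the vector is an average of pointwise features, and its size measures how well the architecture scales.

Zhou et al. (2026) studied targets that are Lipschitz in the Wasserstein-1 metric. They bounded the latent dimension by a power of $1/\varepsilon$ times $\log N$, where the logarithm comes from counting histograms of $N$ points on a grid. They left the lower bound open.

At first sight the logarithm is an artifact. A partition of unity gives $O_D(\varepsilon^{-D})$ real coordinates for every $N$, and the finished summary can be rounded to $O_D(\varepsilon^{-D})$ bits (Appendix D). However, a summary has to be built before it can be rounded, and its intermediate values must be stored too. We therefore ask: *how many latent bits does pooling itself require?*

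We answer this question up to constants, for deterministic networks with a uniform error guarantee.

▷ For sequential pooling, the histogram count of Zhou et al. gives the correct number of bits. Extra layers, repeated passes and bidirectional scans do not reduce the order of the total.

▷ Tree pooling reduces the dependence on $N$ to $\log\log N$ bits per message, and no tree does better.

▷ Both results follow from new lower bounds for approximate counting in total variation (Table 1). The proof shows that small fluctuations forgotten at many scales can all be aligned in one direction.

*Table 1. Bounds for worst-case approximation. Here $M=\lceil\varepsilon^{-D}\rceil$.*

| Study | Model | Task | Bound |
|---|---|---|---|
| Zhou et al. (2026) | Exact mean pooling | Stable targets, fixed $\varepsilon,D$ | $O(\log N)$ reals |
| Ajtai et al. (2022) | One pass | One count, relative error | $\Omega(\log N)$ bits |
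| Wang (2024) | One pass | $k$ frequencies, each within $\frac1{3(k-1)}$ | $\Omega(k\log\frac Nk)$ bits |
| **This paper** | Sequential, any passes | $k$ frequencies, constant total variation | $\Omega(k\log\frac Nk)$ bits in total |
| **This paper** | Sequential, any passes | Stable targets | $\Theta_D(\log\binom{N+M}M)$ bits in total |
| **This paper** | Best tree, $N\ge M$ | Stable targets | $\Theta_D(M\log\log\frac{4N}M)$ bits per message |

## 2. Related Work

### 2.1. Latent Size of Set Networks

**Real coordinates.** Lower bounds linear in $N$ are known for exact representation and universality with continuous encoders (Wagstaff et al., 2019; Syed et al., 2026). They do not concern stable targets at a fixed accuracy.

**Finite precision.** Bhattacharyya (2026) proves lower bounds for noisy symmetric circuits by dividing the input between two parties. Such a division cannot produce any dependence on $N$ in our problem, because one party can send an $O_D(\varepsilon^{-D})$-bit summary.

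### 2.2. Approximate Counting

**Deterministic streams.** The closest result is due to Wang (2024), who builds on Ajtai et al. (2022). He proves that a one-pass algorithm needs $\Omega(k\log(N/k))$ bits to find each of $k$ counts within $N/(3(k-1))$. Wasserstein error $\varepsilon$ on a $k$-point grid controls a single frequency only to order $\varepsilon k^{1/D}$. A direct application of his theorem therefore allows only $k\asymp\varepsilon^{-D/(D+1)}$. To reach $k\asymp\varepsilon^{-D}$, we need two confusable inputs that differ in a constant fraction of all their mass. Wang also determines the exact exponent in the number of states, whereas we determine the number of bits up to a constant.

**Information methods.** Our chain-rule argument follows the information-cost approach of Bar-Yossef et al. (2004), developed for counting by Braverman et al. (2020; 2024) and Aden-Ali et al. (2022). Those bounds also apply to randomized algorithms. At our accuracy random sampling succeeds, so a further step that uses worst-case correctness is needed. Lemma 4.3 supplies it. Its tools are Talagrand's (1996) inequality and a maximal-covariance functional of the kind used in martingale transport (Backhoff-Veraguas et al., 2020).

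**Merging.** Our tree upper bound applies the usual error analysis of pairwise summation (Higham, 1993) to cumulative histograms.

## 3. Problem Setup and Theoretical Background

### 3.1. Stable Targets

Let $\mathcal K=[0,1]^D$ and $\mu_x=\frac1N\sum_i\delta_{x_i}$. We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$. Logarithms are in base two. Entropies are in nats, so a $B$-bit variable has entropy at most $B$.

**Assumption 1** (Wasserstein Stability). The target satisfies $|F(\mu_x)-F(\mu_y)|\le W_1(\mu_x,\mu_y)$ for all $x,y\in\mathcal K^N$.

A network has *error* $\varepsilon$ if its output is within $\varepsilon$ of $F(\mu_x)$ for every $x\in\mathcal K^N$. Our hard target measures mirror asymmetry. If $\theta$ is the reflection in the hyperplane where the first coordinate equals $1/2$, put
$$F_\star(\mu)=\tfrac12W_1(\mu,\theta_\#\mu).$$
It satisfies Assumption 1 by the triangle inequality.

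### 3.2. Finite-Precision Pooling

All maps below are deterministic and otherwise arbitrary. They may depend on the position, $N$, $\varepsilon$ and the target. Inputs come from an alphabet $\Sigma$, which may be $\mathcal K$.

**Case 1: Sequential pooling.** A *$B$-bit sequential network* consists of states $S_t:\Sigma^N\to\{0,1\}^B$, for $0\le t\le N$, with the following *splice property*. If $S_t(x)=S_t(y)$ and $z=(x_{\le t},y_{>t})$, then
$$S_r(z)=S_r(x)\quad(r\le t),\qquad S_r(z)=S_r(y)\quad(r\ge t).\tag{1}$$
The output is a function of the final state $S_N$. Taking $z=x$ or $z=y$ shows that
$$(S_t,x_{>t})\text{ determines }S_r\text{ for }r\ge t,\qquad (S_t,x_{\le t})\text{ determines }S_r\text{ for }r\le t.\tag{2}$$

**Proposition 3.1** (Computations Along a Line). *Place the units of an acyclic computation at positions $1,\dots,N$ and its decoder at $N+1$. Suppose that $x_t$ is read only at position $t$, and that the wires crossing each gap carry at most $B$ bits in total. Then the computation is a $B$-bit sequential network.*

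*Proof.* Let $S_t$ list the values on the wires crossing the gap after $t$. If $S_t(x)=S_t(y)$, give the units left of this gap their values on $x$, and the others their values on $y$. Every unit's equation then holds for the input $z$. By acyclicity these equations have a unique solution. □

The model thus includes DeepSets with a running finite-precision accumulator, recurrent and state-space models, and stacked bidirectional scans. An $\ell$-pass streaming algorithm with $B_0$ bits has $B\le2\ell B_0$.

**Case 2: Tree pooling.** A *$B$-bit tree network* is a fixed rooted binary tree with one leaf per position. Each node emits a $B$-bit message, computed from its point if it is a leaf and from its two children's messages otherwise. The root's message is the final state.

Let $B_{\rm seq}(N,\varepsilon)$ and $B_{\rm tree}(N,\varepsilon)$ be the least $B$ for which every stable target has a $B$-bit network of the given kind with error $\varepsilon$.

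## 4. Main Results

### 4.1. Logarithmic Memory Necessity

**Theorem 1** (Optimal Latent Memory). *There is an absolute $\varepsilon_0>0$ such that, for $D\ge1$, $0<\varepsilon\le\varepsilon_0$ and $M=\lceil\varepsilon^{-D}\rceil$,*
$$B_{\rm seq}(N,\varepsilon)\asymp_D\log\binom{N+M}{M}\qquad(N\ge2),\tag{3}$$
$$B_{\rm tree}(N,\varepsilon)\asymp_D M\log\log\frac{4N}{M}\qquad(N\ge M).\tag{4}$$
*Both lower bounds hold for the single target $F_\star$.*

We note three consequences.

*First, width at a fixed word length.* Suppose that a sequential network keeps $m$ words of $b$ bits and approximates $F_\star$. For $N\ge M$ it needs $m\gtrsim_D\varepsilon^{-D}\log(2N/M)/b$. In this setting logarithmic latent dimension is necessary.

*Second, the role of the histogram count.* Zhou et al. use the stars-and-bars formula to bound metric entropy. For large $N$ it overestimates that entropy, but (3) shows that it has the right order for sequential memory.

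*Third, the order of pooling.* A balanced tree makes the dependence on $N$ exponentially smaller. No tree removes it.

Theorem 1 rests on a statement about finite alphabets. Say that a network *confuses* two inputs if they have the same final state.

**Theorem 2** (Counting in Total Variation). *Let $|\Sigma|=2k$ and $N\ge k$. There is an absolute $c\in(0,1/16]$ for which the following hold.*

*(a) A sequential network with $B\le ck\log(2N/k)$ confuses some $x,y$ with $\mathrm{TV}(\mu_x,\mu_y)\ge c$.*

*(b) So does a tree network with $B\le ck\log\log(4N/k)$.*

*(c) For each $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ such that, if $N\ge C_\gamma k$, a sequential network with $B\le c_\gamma k\log(N/k)$ confuses some $x,y$ with $\mathrm{TV}(\mu_x,\mu_y)\ge1-\gamma$.*

By (c), a sequential network with a small constant fraction of the memory needed for exact counting confuses two almost disjoint histograms.

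**Proof Sketch.** The proof has four stages.

1. *Gaussian Width (Sec. 4.2).* We measure the set of histograms sharing a final state by its Gaussian width. Large width forces large diameter.
2. *Accumulation (Sec. 4.3).* We use a random input with fluctuations at $J$ scales. A fluctuation forgotten at the boundary of its block can be chosen again without changing the final state. Aligning these choices adds width of order $N/J$ per scale.
3. *Information Budgets (Sec. 4.4).* We show that a network with few bits forgets most fluctuations.
4. *Approximation Error (Sec. 4.5).* A mirror construction turns confused histograms into an error on $F_\star$.

### 4.2. Gaussian Width

Identify $\Sigma$ with $[k]\times\{\pm1\}$. A *typing* selects $n\le N$ free positions, gives each a type $\tau(p)\in[k]$, and freezes all other positions to a fixed letter. An input is then a sign vector $x$, with the letter $(\tau(p),x_p)$ at position $p$. For a set $v$ of free positions, put
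$$Y_v(x)=\sum_{p\in v}x_p\mathbf e_{\tau(p)}\in\mathbb R^k.$$
Write $Y$ for the sum over all free positions. Then $\mathrm{TV}(\mu_x,\mu_y)=\|Y(x)-Y(y)\|_1/(2N)$.

A *fiber* is the set of vectors $Y(x)$ over all $x$ with a given final state. For a nonempty finite $C\subset\mathbb R^k$ and $g\sim\mathcal N(0,I_k)$, define
$$h_C(b)=\max_{y\in C}\langle b,y\rangle,\qquad w(C)=\mathbb E\,h_C(g),\qquad\kappa=\mathbb E|g_1|=\sqrt{2/\pi}.$$

**Lemma 4.1** (From Width to Distance). *Let $C$ be a fiber.*

*(i) If each type occurs at most $2N/k$ times, two confused inputs have $\mathrm{TV}\ge\frac12(w(C)/N)^2$.*

*(ii) If each type occurs exactly $n/k$ times and $w(C)\ge(\kappa-\eta^2)n$ with $\eta>0$, two confused inputs have $\mathrm{TV}\ge(1-2\eta)n/N$.*

*Proof.* Let $y(g)$ attain $h_C(g)$ and put $\Delta=y(g)-y(-g)$, so that $2w(C)=\mathbb E\langle g,\Delta\rangle$. Let $d$ be the $\ell_1$-diameter of $C$.

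In (i), $\|\Delta\|_2^2\le(4N/k)d$. Hence $2w(C)\le2\sqrt{Nd}$.

In (ii), put $z_i=k|\Delta_i|/(2n)\in[0,1]$. The hypothesis gives $\frac1k\sum_i\mathbb E|g_i|(1-z_i)\le\eta^2$. Splitting at $|g_i|=\eta$ yields $\frac1k\sum_i\mathbb E(1-z_i)\le2\eta$. Thus $d\ge2n(1-2\eta)$. □

For short inputs a standard packing argument is enough.

**Lemma 4.2** (Packing). *Let $N\ge k$, $Q\ge2$ and $|\Sigma|\ge kQ$. A network of either kind with $B<\frac k4\log Q$ confuses two inputs with $\mathrm{TV}\ge1/16$.*

*Proof.* A Hamming ball of radius $k/8$ in $[Q]^k$ has at most $2^{0.55k}Q^{k/8}\le Q^{3k/4}$ elements. Greedy selection gives at least $Q^{k/4}$ words at mutual distance greater than $k/8$. Encode a word $a$ by $\lfloor N/k\rfloor$ copies of each letter $(i,a_i)$, followed by fixed padding. These inputs are $1/16$-separated and outnumber the final states. □

### 4.3. Accumulating Forgotten Fluctuations

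Give the positions $1,\dots,n$ the types $1,\dots,k$ cyclically. Let $\mathcal B_0,\dots,\mathcal B_J=\{[n]\}$ be partitions into intervals, each refining the next. Their blocks form a tree with levels $0,\dots,J$; equal intervals at different levels are distinct nodes. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. A node $v$ of level $j\ge1$ is *balanced* if
$$\max(|u|,k)\le2^{i-j}|v|\quad\text{for every }u\preceq v\text{ of level }i\ge1.$$

**Interfaces.** Each node has a function $T_v$ on $\{\pm1\}^n$, representing what its block exchanges with the rest of the network. Put $C_v(x)=\{Y_v(y):T_v(y)=T_v(x)\}$. We require two properties.

- **(H1)** The Minkowski sum of $C_u(x)$ over the children $u$ of $v$ lies in $C_v(x)$.
- **(H2)** For each child $u$, the value of $T_v$ is determined by $T_u$ and the signs outside $u$.

**Random input.** Fix $\delta_j,\sigma_j\ge0$ with $\sum_{j=1}^J\delta_j=1$ and $\sigma_j^2\le\delta_j$. Each node $v$ of level $j\ge1$ has an independent, centered, jointly Gaussian *seed*. The seed consists of $\xi_v\sim\mathcal N(0,I_k)$ and an increment $\zeta_u\sim\mathcal N(0,\delta_jI_k)$ for each child $u$. A child is either *driven*, with $\mathbb E\,\xi_v\zeta_u^\top=\sigma_jI_k$, or has $\mathbb E\,\xi_v\zeta_u^\top=0$. Write $\sigma_v=\sigma_j$, and let $|v|_*$ count the positions in driven children.

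For a position $p$, let $Z_p\sim\mathcal N(0,I_k)$ be the sum of $\zeta_u$ over the non-root nodes containing $p$. The input is $x_p=\operatorname{sign}Z_{p,\tau(p)}$.

Let $\mathcal O_v$ be generated by the seeds of all nodes $u\not\preceq v$. It determines every sign outside $v$. The information retained about the fluctuation $\xi_v$ is
$$\mathcal I_v=I(\xi_v;T_v\mid\mathcal O_v).$$

**Lemma 4.3** (Accumulation). *Assume (H1) and (H2). For every set $\mathcal V$ of balanced nodes,*
$$\mathbb E\,w(C_{\rm root})\ \ge\ \kappa\sum_{v\in\mathcal V}\sigma_v^2|v|_*-\Big(\frac{8n}{k}\sum_{v\in\mathcal V}\sigma_v^2|v|\,\mathcal I_v\Big)^{1/2}.\tag{5}$$

Appendix A contains the proof. Information enters only through $\mathcal I_v/k$, which is what allows a constant total variation error for every $k$.

### 4.4. Information Budgets

A sequential state lies inside one block of every scale, so all scales share its $B$ bits.

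**Lemma 4.4** (Sequential Networks). *Let $A\ge4$ and $J\ge1$ be integers, let $s$ be a positive multiple of $k$, and put $n=sA^J$. Consider a $B$-bit sequential network on $A^J$ letters, each a chunk of $s$ cyclically typed signs. Some fiber satisfies*
$$w(C)\ge n\Big(\kappa\big(1-\tfrac2A\big)-4\sqrt{\tfrac{AB}{kJ}}\Big).$$
*In particular, $w(C)\ge n/4$ if $A=4$ and $B\le2^{-12}kJ$.*

In a tree, different levels have separate messages. Each message must instead serve many possible sizes of fluctuation.

**Lemma 4.5** (Tree Networks). *There is an absolute $C_0$ with the following property. If $N\ge C_0k$ and $B\le2^{-16}k\log\log(N/k)$, every $B$-bit tree network has a typing that uses each type at most $2N/k$ times and has a fiber with $w(C)\ge N/192$.*

These lemmas are proved in Appendices B and C.

*Proof of Theorem 2.* For (c), put
$$\eta=\frac\gamma4,\qquad A=\Big\lceil\frac4{\eta^2}\Big\rceil,\qquad J=\Big\lfloor\log_A\frac{\gamma N}{2k}\Big\rfloor,\qquad s=k\Big\lfloor\frac N{kA^J}\Big\rfloor.$$
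For large $C_\gamma$ we have $J\ge\frac12\log_A(N/k)\ge1$, and $n=sA^J\ge(1-\gamma/2)N$. Freeze the last $N-n$ letters. The states at chunk boundaries form a sequential network, and $S_n$ determines $S_N$ by (2).

If $B\le\eta^4kJ/(64A)$, Lemma 4.4 gives a fiber of width at least $(\kappa-\eta^2)n$. Lemma 4.1(ii) then gives $\mathrm{TV}\ge(1-\gamma/2)^2\ge1-\gamma$.

When $N/k$ exceeds an absolute constant, (a) follows from (c) with $\gamma=1/2$, and (b) follows from Lemmas 4.5 and 4.1(i). For bounded $N/k$, both follow from Lemma 4.2 with $Q=2$ once $c$ is small enough. □

### 4.5. Approximation Error Analysis

We now prove the lower bounds in Theorem 1. The upper bounds are in Appendix D.

Take $c$ from Theorem 2, and put $\varepsilon_0=c/128$ and $q=\lfloor c/(64\varepsilon)\rfloor$. Let $\Sigma\subset[0,1/4]^D$ be a grid of spacing $1/(4q)$ with $M'=q^D$ points. Then $2\le M'\le M/64$ and $M'\asymp_DM$. Put $k=\lfloor M'/2\rfloor$.

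Let $N/4\le n\le N/2$ and $x,y\in\Sigma^n$. Let $E(x,y)$ be the cloud made of $x$, $\theta y$, and $N-2n$ copies of a fixed point on the mirror. Its empirical measure $\mu$ satisfies
$$\mu-\theta_\#\mu=\tfrac nN\big[(\mu_x-\mu_y)-\theta_\#(\mu_x-\mu_y)\big].$$
This signed measure lives on a $1/(4q)$-separated set, and its positive part has mass $\frac{2n}N\mathrm{TV}(\mu_x,\mu_y)$. Consequently
$$F_\star(E(y,y))=0,\qquad F_\star(E(x,y))\ge\frac{c}{16q}\ge4\varepsilon\quad\text{if }\mathrm{TV}(\mu_x,\mu_y)\ge c.\tag{6}$$

**Sequential networks.** Suppose that a $B$-bit network has error $\varepsilon$ on $F_\star$. Take $n=\lfloor N/2\rfloor$, and order $E(x,y)$ as $x_1,\dots,x_n$, then the padding, then $\theta y_n,\dots,\theta y_1$. Fold the network by setting
$$\widetilde S_t(x)=\big(S_t(E(x,x)),\,S_{N-t}(E(x,x))\big),\qquad0\le t\le n.$$
Applying (1) at $t$ and then at $N-t$ shows that $\widetilde S$ is a $2B$-bit sequential network.

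If $\widetilde S$ confuses $x$ and $y$, splicing at $n$ shows that the original network confuses $E(x,y)$ and $E(y,y)$. By (6), this forces $\mathrm{TV}(\mu_x,\mu_y)<c$.

If $n\ge k$, Theorem 2(a) now gives $2B>ck\log(2n/k)$. If $n<k$, Lemma 4.2 with $n$ in place of $k$ gives $2B\ge\frac n4\log\lfloor M'/n\rfloor$. Together these prove the lower bound in (3), since
$$\log\binom{a+b}{a}\asymp\min(a,b)\log\Big(1+\frac{\max(a,b)}{\min(a,b)}\Big).$$

**Tree networks.** Descend from the root into the larger child until at most $N/2$ leaves remain. The resulting subtree has $n>N/4$ leaves. Place $x$ on these leaves and the rest of $E(x,y)$ outside. If the subtree confuses $x$ and $y$, the whole tree confuses $E(x,y)$ and $E(y,y)$. Since $n/k\ge N/M\ge1$, Theorem 2(b) and (6) give $B>ck\log\log(4N/M)$. This is the lower bound in (4). □

## 5. Conclusion

The dependence of latent size on $N$ is decided by how pooling is carried out. At fixed accuracy and dimension, exact arithmetic needs a bounded number of coordinates. With finite precision and a deterministic worst-case guarantee, the best tree needs $\Theta(\log\log N)$ bits per message, and a sequential network needs $\Theta(\log N)$ bits of state. In the sequential case, storing the exact grid histogram is optimal up to a factor depending only on $D$.

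# Appendices

## A. Proof of Lemma 4.3

We use the inequality of Talagrand (1996): every probability measure $\nu$ on $\mathbb R^k$ satisfies
$$W_2^2\big(\nu,\mathcal N(0,I_k)\big)\le2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I_k)\big).\tag{7}$$
Optimal couplings can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

**Step 1: Bounding the fluctuation of a block.** Let $\mathcal F_i$ be generated by the seeds of levels greater than $i$. The numbers
$$d_i^2=\mathbb E\big(\mathbb E[x_p\mid\mathcal F_{i-1}]-\mathbb E[x_p\mid\mathcal F_i]\big)^2$$
do not depend on $p$, and $\sum_{i=1}^Jd_i^2=\operatorname{Var}x_p=1$.

Let $v$ be balanced of level $j$, and put $P_v=\mathbb E[Y_v\mid\mathcal F_j]$. This depends only on the seeds of proper ancestors of $v$, so it is $\mathcal O_v$-measurable. The difference $Y_v-P_v$ is the sum, over all $u\preceq v$ of level $i\ge1$, of
$$\Delta_u=\mathbb E[Y_u\mid\mathcal F_{i-1}]-\mathbb E[Y_u\mid\mathcal F_i].$$
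Terms from different levels are orthogonal martingale differences. Terms from the same level $i$ are centered and independent given $\mathcal F_i$, so they are orthogonal too.

Each type occurs at most $\lceil|u|/k\rceil$ times in $u$. The triangle inequality in each coordinate, followed by balance, gives
$$\mathbb E\|\Delta_u\|_2^2\le d_i^2|u|\lceil|u|/k\rceil\le2^{1+i-j}d_i^2|u||v|/k.$$
Summing over $u$, we obtain
$$\mathbb E\|Y_v-P_v\|_2^2\le\frac{2|v|^2\pi_j}{k},\qquad\text{where }\pi_j=\sum_{i\le j}2^{i-j}d_i^2\text{ and }\sum_j\pi_j\le2.\tag{8}$$
Standard jointly Gaussian variables $\xi,Z$ with covariance $\sigma$ satisfy $\mathbb E\,\xi\operatorname{sign}Z=\kappa\sigma$. Therefore
$$\mathbb E\langle\xi_v,Y_v-P_v\rangle=\kappa\sigma_j|v|_*.\tag{9}$$

**Step 2: Decoupling from the interface.** For every node put $\mathcal D_v=\mathcal O_v\vee\sigma(T_v)$. Since $\xi_v$ is independent of $\mathcal O_v$, the expected relative entropy of its law given $\mathcal D_v$ with respect to $\mathcal N(0,I_k)$ equals $\mathcal I_v$.

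For $v\in\mathcal V$, apply (7) conditionally. We obtain a standard Gaussian vector $G_v$ that is independent of $\mathcal D_v$ and satisfies $\mathbb E\|G_v-\xi_v\|_2^2\le2\mathcal I_v$. It is generated from $\mathcal D_v$, $\xi_v$ and fresh randomness. As $\mathbb E\langle G_v,P_v\rangle=0$, equations (8) and (9) and Cauchy–Schwarz give
$$a_v:=\mathbb E\langle G_v,Y_v\rangle\ge\kappa\sigma_j|v|_*-2|v|\sqrt{\pi_j\mathcal I_v/k}.\tag{10}$$
For $v\notin\mathcal V$, let $G_v$ be a fresh standard Gaussian vector, so that $a_v=0$.

**Step 3: Adding the gains.** Put $\lambda_j=(\sum_{i\le j}\sigma_i^2)^{1/2}\le1$. For $v$ of level $j$, define
$$\bar Y_v=\mathbb E[Y_v\mid\mathcal D_v],\qquad\Omega_v=\inf_{b\in\mathbb R^k}\Big\{\mathbb E_g\,h_{C_v}(b+\lambda_jg)-\langle b,\bar Y_v\rangle\Big\}.$$
Here $\mathbb E_g$ averages over $g$ only. By continuity the infimum may be restricted to rational $b$.

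The set $C_v$ is $\mathcal D_v$-measurable and contains $Y_v$, so $\bar Y_v$ lies in its convex hull. Jensen's inequality then gives $\Omega_v\ge0$. The choice $b=0$ gives $\Omega_v\le w(C_v)$.

Let $j\ge1$, and let $u$ range over the children of $v$. By (H1), simultaneously for all $b'$,
$$\mathbb E_g\,h_{C_v}(b'+\lambda_{j-1}g)\ge\sum_u\big(\Omega_u+\langle b',\bar Y_u\rangle\big).$$
Substitute $b'=b+\sigma_jG_v$ and take expectations given $\mathcal D_v$. The left side becomes $\mathbb E_g\,h_{C_v}(b+\lambda_jg)$. By (H2) we have $\mathcal D_v\subset\mathcal D_u$, and hence $\sum_u\mathbb E[\bar Y_u\mid\mathcal D_v]=\bar Y_v$. Subtract $\langle b,\bar Y_v\rangle$, take the infimum over $b$, and average:
$$\mathbb E\,\Omega_v\ge\sum_u\mathbb E\,\Omega_u+\sigma_j\sum_u\mathbb E\langle G_v,\bar Y_u\rangle.$$
The vector $\xi_v$ is also $\mathcal D_u$-measurable, so $G_v$ is generated from $\mathcal D_u$ and fresh randomness. Thus $\mathbb E\langle G_v,\bar Y_u\rangle=\mathbb E\langle G_v,Y_u\rangle$, and the last sum equals $a_v$. Induction over the levels gives
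$$\mathbb E\,w(C_{\rm root})\ge\sum_{v\in\mathcal V}\sigma_va_v.$$

**Step 4: Combining the bounds.** The blocks of each level partition $[n]$, so (8) gives $\sum_v|v|\pi_{{\rm level}(v)}\le2n$. Insert (10) and apply Cauchy–Schwarz to the error terms. The result is (5). □

## B. Proof of Lemma 4.4

**Step 1: Choosing the hierarchy.** Use the complete $A$-ary tree on the chunks. In this proof, $x_{\le t}$ and $x_{>t}$ refer to chunk indices. If $v$ covers the chunks $l+1,\dots,r$, put $l(v)=l$ and $T_v=(S_l,S_r)$.

To check (H1), take an input $y^u$ with $T_u(y^u)=T_u(x)$ for each child $u$, and splice these inputs from left to right. The result agrees with $y^u$ on each $u$ and has interface $T_v(x)$. Property (H2) follows from (2). All nodes of positive level are balanced.

Take $\delta_j=\sigma_j^2=1/J$. The seed of $v$ is built from independent standard Gaussian vectors $\xi'_v,\xi_v,\xi''_v$. The first child $v'$ receives the increment $\xi'_v/\sqrt J$, and the last child $v''$ receives $\xi''_v/\sqrt J$. All other children receive $\xi_v/\sqrt J$. Thus $|v|_*=(1-2/A)|v|$.

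**Step 2: Defining two potentials.** For a chunk $t$ in $v$, put
$$\phi(v,t)=H(S_t\mid\mathcal O_v,S_{l(v)},x_{>t}),\qquad\psi(v,t)=H(S_t\mid\mathcal O_v,x_{\le t}).$$
Both lie in $[0,B]$. Neither increases when $v$ is replaced by its child $u$ containing $t$. Indeed, $\mathcal O_v\subset\mathcal O_u$, and by (2) the state $S_{l(v)}$ is determined by $S_{l(u)}$ and $\mathcal O_u$.

**Step 3: Charging one node.** Split the randomness in the subtree of $v$ into three independent parts:

- $U'$ consists of $\xi'_v$ and the seeds in the subtree of $v'$;
- $U''$ consists of $\xi''_v$ and the seeds in the subtree of $v''$;
- $U$ is the remainder, and includes $\xi_v$.

Fix chunks $t'\in v'$ and $t\in v''$. All mutual informations in this step are conditional on $\mathcal O_v$. Given $\mathcal O_v$, the signs $x_{\le t'}$ depend only on $U'$, and the signs $x_{>t}$ depend only on $U''$.

By (2), the pair $(S_t,x_{>t})$ determines $S_r$. Since $I(\xi_v;x_{>t})=0$, the chain rule gives
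$$\mathcal I_v\le I(\xi_v;S_l\mid x_{>t})+I(\xi_v;S_t\mid S_l,x_{>t}).$$
The second term is at most $\phi(v,t)-\phi(v'',t)$, because $\xi_v$ is $\mathcal O_{v''}$-measurable. For the first term, the pair $(S_{t'},x_{\le t'})$ determines $S_l$, so
$$I(\xi_v;S_l\mid x_{>t})\le I(U,U'';S_l)\le I(U,U'';S_{t'}\mid x_{\le t'})\le\psi(v,t')-\psi(v',t').$$
The middle inequality uses the independence of $(U,U'')$ and $x_{\le t'}$. The last uses that $(U,U'')$ is $\mathcal O_{v'}$-measurable.

**Step 4: Summing over nodes.** Each child of $v$ contains $|v|/(sA)$ chunks. Averaging over $t$ and $t'$ gives
$$\frac{|v|}{sA}\mathcal I_v\le\sum_{t\in v''}\big(\phi(v,t)-\phi(v'',t)\big)+\sum_{t'\in v'}\big(\psi(v,t')-\psi(v',t')\big).$$
For each of the $n/s$ chunks, each potential decreases by at most $B$ along the path from the root. Hence $\sum_v|v|\mathcal I_v\le2ABn$. Apply Lemma 4.3 to all nodes of positive level. Each set $C_{\rm root}(x)$ lies in a fiber, so the claim follows. □

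## C. Proof of Lemma 4.5

Let $R=4^L$ be the largest power of four with $R^{2R}\le N/k$, and choose $C_0$ so that $L\ge4$. Maximality gives $\log(N/k)<8R\log(4R)\le R^2$. The hypothesis therefore implies
$$B\le2^{-14}kL.\tag{11}$$

For $0\le j<R$, put $N_j=kR^{2j+1}<N$. Let $\mathcal B_j$ consist of the leaf sets of the maximal subtrees with at most $N_j$ leaves. Let $\mathcal B_R$ have one block. Call a block of $\mathcal B_j$, with $j<R$, *small* if it has fewer than $N_j/R$ leaves.

**Case 1: At every level, small blocks contain at most $N/8$ leaves.** Number the leaves from left to right and type them cyclically. Let $T_v$ be the message at the top of the subtree $v$. It depends only on the signs in $v$, and is a function of the interfaces of the child blocks. Thus (H1) and (H2) hold.

A block of level $1\le j<R$ that is not small is balanced. Indeed, $|v|\ge kR^{2j}$, and $N_i\le2^{i-j}kR^{2j}$ for $i<j$.

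Give all children of a level-$j$ node the same increment $\sigma_j(\xi_v+\xi'_v)$, where $\xi'_v$ is an independent standard Gaussian vector. Then $\delta_j=2\sigma_j^2$ and $|v|_*=|v|$. We choose the $\delta_j$ from the bottom up.

Suppose that $\delta_1,\dots,\delta_{j-1}$ are fixed and that $r_j=1-\sum_{i<j}\delta_i\ge1/2$. Let $v$ have level $j$, and let $z$ be the sum of the increments from the root down to the children of $v$. Given all seeds not strictly below $v$, the law of $T_v$ is a kernel $\Pi_v(z)$. This kernel is already determined by $\delta_1,\dots,\delta_{j-1}$.

Let $\beta$ be a standard Brownian motion in $\mathbb R^k$. Given $\beta$, draw $T\sim\Pi_v(\beta_{r_j})$, and set
$$H_v(a)=H(T\mid\beta_{r_j-a})\in[0,B],\qquad0\le a\le\tfrac12.$$
However the later variances are chosen, the increments revealed by $\mathcal O_v$ have total variance $r_j-\delta_j$. Revealing $\xi_v$ raises this to $r_j-\delta_j/2$. Hence
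$$\mathcal I_v=H_v(\delta_j)-H_v(\delta_j/2).$$
These differences telescope over the candidates $\delta_j\in\{2^{-1},\dots,2^{-L}\}$. We can therefore choose one with
$$\sum_{v\in\mathcal B_j}|v|\,\mathcal I_v\le NB/L.$$

Continue until less than $1/2$ of the variance remains. This takes at most $2^{L-1}+1<R$ levels. Assign the remaining variance to level $R$, and zero to the other unused levels.

Over the chosen levels, $\frac14\le\sum_j\sigma_j^2\le\frac12$. Apply Lemma 4.3 to the blocks of these levels that are not small. By (11), some fiber satisfies
$$w(C)\ge N\Big(\frac{7\kappa}{32}-2\sqrt{\frac B{kL}}\Big)\ge\frac N8.$$

**Case 2: At some level $j<R$, small blocks contain more than $N/8$ leaves.** We find many long sequential computations inside the tree. Put $s=N_j/R$, which is a multiple of $k$. Call the leaves of the small blocks of $\mathcal B_j$ *eligible*.

Call a tree node *heavy* if it has more than $N_j$ leaves. There are at most $N/N_j$ lowest heavy nodes, so the heavy nodes split into at most $N/N_j$ disjoint vertical paths. Every block of $\mathcal B_j$ hangs from a heavy node, and each heavy node carries fewer than $2s$ eligible leaves in this way.

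Cut each path greedily into *segments* that carry at least $s$ and fewer than $3s$ eligible leaves. Group consecutive segments into *runs* of $R/64=4^{L-3}$ segments. The leftovers carry fewer than $3sR/64$ eligible leaves per path, and so fewer than $3N/64$ in total.

In each segment of a run, keep $s$ eligible leaves free and type them cyclically. Freeze all other leaves. The number of free leaves is at least $\frac13(\frac18-\frac3{64})N\ge N/48$, and each type occurs at most $N/k$ times.

Process the runs so that a run comes after every run whose top node lies below its own. For each run we fix a message at its top node.

Consider a heavy child that feeds the current run from outside. Its subtree contains no free leaf of the current run. Every run meeting that subtree lies entirely inside it and has already been processed. Each free leaf lies below the top of its own run, so the child's message is determined by the messages already fixed.

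The current run is therefore a $B$-bit recurrence on $4^{L-3}$ chunks, whose states are the messages at the tops of its segments. By (11), $B\le2^{-12}k(L-3)$. Lemma 4.4 gives a top message whose fiber has width at least a quarter of the run's number of free leaves. Fix that message.

Now choose, separately for each run, any input producing its fixed message. By induction in the processing order, all top messages take their fixed values, so the root message is always the same. One root fiber thus contains the Minkowski sum of the runs' fibers. Gaussian width is additive under Minkowski sums, so this fiber has width at least $N/192$. □

## D. Upper Bounds in Theorem 1

Divide $\mathcal K$ into $M'=q^D$ equal cubes, where now $q=\lceil2\sqrt D/\varepsilon\rceil$. Then $M\le M'\lesssim_DM$. Moving each point to the center of its cube costs at most $\varepsilon/4$ in $W_1$.

**Step 1: Sequential pooling.** Store the running histogram of the cubes. It takes at most $\binom{N+M'}{M'}$ values. Evaluating $F$ on the final histogram proves the upper bound in (3).

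**Step 2: Tree pooling.** Order the cubes so that consecutive ones share a face. Describe $n$ points by their cumulative counts $0\le a_1\le\dots\le a_{M'}\le n$. Transport along this ordering shows that two $N$-point histograms satisfy
$$W_1\le\frac1{qN}\sum_i|a_i-a'_i|.\tag{12}$$

Use a tree that splits the leaves as evenly as possible at every node, and put $\ell=\lceil\log(2+N/M')\rceil$. Each internal node adds its children's vectors.

A node of depth at least $\ell$ has at most $M'$ leaves and sends its exact vector, using at most $2M'$ bits. A node of smaller depth with $n$ leaves rounds every entry down to a multiple of $n/(M'\ell)$. Rounding preserves monotonicity, so its message takes at most
$$\binom{M'\ell+M'}{M'}\le\big(e(\ell+1)\big)^{M'}$$
values. Thus $B\lesssim_DM\log\log(4N/M)$.

Each of the $\ell$ rounded depths loses at most $N/(M'\ell)$ per entry. Two confused inputs therefore have cumulative counts within $N/M'$ of each other. By (12), their original measures are within $1/q+\varepsilon/2\le\varepsilon$. The decoder returns the target's value at any input with the observed root message. This proves the upper bound in (4). □

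**Remark.** The two standard facts quoted in Section 1 follow in the same way. Rounding the exact cumulative counts once, to multiples of $N/M'$, gives an $\varepsilon$-cover of size at most $4^{M'}$ for every $N$.

For real latent vectors, average the multilinear hat functions $\chi_a$ of the $(q+1)^D$ grid vertices. The measure $\sum_a(\int\chi_a\,d\mu)\,\delta_a$ is within $\sqrt D/q\le\varepsilon$ of $\mu$. Evaluating a 1-Lipschitz extension of $F$ at this measure gives a continuous DeepSets model of dimension $O_D(\varepsilon^{-D})$.

## E. Limitations and Future Work

**Limitations.** The lower bounds concern deterministic networks that are accurate on every ordered input. They cover a random construction once a uniformly accurate realization is fixed. They do not cover a guarantee that holds with high probability for each input separately, since subsampling then removes the dependence on $N$. The tree bound measures one message, not the total storage. The constants are not optimized and give no useful numerical bound at practical sizes.

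**Future Work.**

*(i) Leading Constants.* For fixed $\varepsilon$ and $D$, does $B_{\rm seq}(N,\varepsilon)/\log N$ converge? If so, is the limit the optimal dimension of continuous real-valued pooling as $N\to\infty$?

*(ii) Computation Graphs.* Which parameter of a general bounded-degree graph determines the message size needed to pool along it?
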